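# Doubly exponential identification of random reader weights in Bayesian nonparametric bipartite graphs

Claude

*Autonomous unpublished manuscript*

## Abstract

In Caron's model for bipartite graphs, each of $n$ readers has a weight, and the popularities of the books are the jumps of a completely random measure of scale $\alpha$. We determine how many readers are needed to learn the weights when the Lévy measure is unknown, allowing any fixed number $p$ of communities. The weights are assumed i.i.d. with a bounded density on a compact box in $(0,\infty)^p$. Over a nonparametric class of Lévy measures that are regular at the origin, the minimax error for typical weights, up to linear reparametrization, is $n^{O(1)}\alpha^{-1/2}+\exp(-2^{n/p+O(\sqrt n)})$. Hence $(p+o(1))\log_2\log\alpha$ readers are necessary and sufficient for a nearly parametric rate. For $p=1$ and bounded perturbations of a generalized gamma process of index in $(0,1)$, we also show that $(1+\eta)\log_2\log\alpha$ readers of unknown weights suffice to predict the number of books when the readership grows by any factor $o(\log\alpha)$. With the same number of identical readers, the factor must be $o(\log\log\alpha)$.

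## 1 Introduction

Many data sets record which members of a first population, called *readers*, are linked to which members of a second and much larger one, called *books*. Bayesian nonparametric models treat the stock of books as infinite. In the Indian buffet process (IBP) [11] and its stable extension [18], all readers behave alike. Caron [4] gave reader $i$ a weight $\gamma_i$ and book $j$ a popularity $w_j$, and linked them with probability $1-\exp(-\gamma_iw_j)$. The popularities form a Poisson process with mean measure $\alpha\lambda$, so that the number of observed books grows linearly in $\alpha$. Todeschini, Miscouridou and Caron [19] replaced the product by an inner product in $\mathbb R^p$, to describe $p$ overlapping communities.

Inference in these models takes $\lambda$ from a parametric family. Without that assumption, each book brings its own unknown parameter and only $n$ binary observations. This is the incidental parameter problem [15]. It raises the question of how much of the fitted weights comes from the graph, and how much from the choice of family.

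For $p=1$ the model is a binary panel with complementary log-log link, with books as units and readers as periods. Chamberlain [5] showed that with two periods and bounded covariates only the logistic link guarantees identification. Further links work with more periods [8], but Johnson [12] showed that identification fails unless the outcome probabilities obey a linear restriction. Computations for non-logistic links find very small identified sets [3, 6]. The fastest proved shrinkage rates that we know of are exponential in the number of periods, and concern average effects [6, 7]. Higher-order bias corrections for common parameters apply to many likelihoods and can give asymptotic normality, provided the number of periods grows as a power of the number of units [2]; see also [9].

In this paper we show that, for the link of [4], the number of readers need only grow as the iterated logarithm of the number of books. Suppose that $p$ is fixed, that the weights are i.i.d. with a bounded density on a compact box, and that $\lambda$ satisfies the regularity condition (2) below. We prove that the minimax error for typical weights lies between

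$$n^{-C}\alpha^{-1/2}+\exp\big(-2^{n/p+C\sqrt n}\big)\quad\text{and}\quad n^{C}\alpha^{-1/2}+\exp\big(-2^{n/p-C\sqrt n}\big).$$

The second terms come from the set of weights that generate exactly the same law. For $p=1$, our upper bound on the size of this set holds for every nonzero Lévy measure.

The reason is that a group of readers acts like one reader whose weight is the sum of theirs. The graph therefore evaluates one analytic function at $2^n$ subset sums, whose locations are unknown. We show that two explanations of these values differ by an analytic change of variables, which is forced to act almost linearly on the weights. The same mechanism gives an exponential separation between unequal and identical readers in the prediction of network growth.

## 2 Statistical Model

### 2.1 Completely random measures

Fix $p\ge1$ and write $|\cdot|$ for the Euclidean norm. A Lévy measure is a measure $\lambda$ on $\mathbb R_+^p\setminus\{0\}$ with $\int(1\wedge|w|)\lambda(dw)<\infty$. Set

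$$\psi(x)=\int\big(1-e^{-\langle x,w\rangle}\big)\lambda(dw),\qquad m(t)=\int|w|e^{-t|w|}\lambda(dw). \tag{1}$$

The Laplace exponent $\psi$ is holomorphic where all coordinates have positive real part. For a second measure $\tilde\lambda$ we write $\tilde\psi$ and $\tilde m$.

Let $\mathcal L(c_0)$ be the class of Lévy measures with $\int(1\wedge|w|)\lambda(dw)\le1/c_0$, $m(1)\ge c_0$ and

$$t\int\langle v,w\rangle^2e^{-4t|w|}\lambda(dw)\ge c_0\,m(t)\qquad\text{for all }t\ge1,\ |v|=1. \tag{2}$$

The left side is at most $m(2t)$. Hence $m(2t)\ge c_0m(t)$, and $m$ decreases at most polynomially.

For the generalized gamma process (GGP), with intensity proportional to $w^{-1-\sigma}e^{-\tau w}$, both sides of (2) have order $t^{\sigma-1}$. The same holds for the compound measures of [19], in which GGP jumps are multiplied by random vectors $\beta$, provided that $\mathbb E|\beta|^\sigma<\infty$ and $\beta$ is not confined to a hyperplane. These measures therefore lie in $\mathcal L(c_0)$ for small $c_0$. So do their products with any measurable function bounded away from $0$ and $\infty$.

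### 2.2 The bipartite graph

Let $(w_j)$ be a Poisson process with mean measure $\alpha\lambda$, where $\alpha\ge1$. Given this process, reader $i\in[n]$ reads book $j$ with probability $1-e^{-\langle\gamma_i,w_j\rangle}$, independently over pairs. Unread books are not observed.

For $S\subseteq[n]$ put $\gamma_S=\sum_{i\in S}\gamma_i$. For nonempty $S$, let $Y_S$ count the books whose set of readers is exactly $S$. These counts describe the graph, and they are independent Poisson variables. The number $K_S$ of books read by at least one member of $S$ satisfies

$$K_S\sim\mathrm{Poisson}\big(\alpha\psi(\gamma_S)\big). \tag{3}$$

By inclusion–exclusion, each $\mathbb EY_S$ is a signed sum of at most $2^n$ of the means in (3). Thus $(\gamma,\lambda)$ and $(\tilde\gamma,\tilde\lambda)$ generate the same law if and only if

$$\varepsilon:=\max_S|\psi(\gamma_S)-\tilde\psi(\tilde\gamma_S)| \tag{4}$$

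vanishes.

A linear map applied to the weights can be undone on the popularities, as long as both stay nonnegative. Our target is therefore the column space of the $n\times p$ matrix $\gamma$. The loss $d(\gamma,\tilde\gamma)$ is the operator norm of the difference between the orthogonal projections onto the two column spaces. For $p=1$ it is the sine of the angle between the weight vectors.

We assume that the $\gamma_i$ are i.i.d. with a bounded density on $\mathcal B=[\gamma_-,\gamma_+]^p$, where $\gamma_->0$. Throughout, $n$ is sufficiently large. Positive constants $c,C$ may change from line to line. They may depend on $p$, $\mathcal B$, this density and $c_0$, but never on $n$ or $\alpha$.

### 2.3 Subset sums of the weights

We first show that the subset sums fill a ball at nearly the finest possible resolution. The first batch in the proof follows Lueker's argument for $p=1$ [13], and the second uses the squaring idea of Erdős and Rényi [10]. Multidimensional covering results without the sharp exponent appear in [1].

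**Proposition 1** *Fix $L>0$. With probability $1-O(n^{-2})$, there is a set $S_0$ with $|S_0|\ge n/2$ such that every point within distance $L$ of $\gamma_{S_0}$ is within $2^{-n/p+C\sqrt n}$ of a subset sum.*

**Proof.** Let $k=\lceil\sqrt n\rceil$, $n_0=n-6k$ and $\delta=2^{-n_0/p}$. Centre a cube of side $\delta$ at each $\gamma_S$ with $S\subseteq[n_0]$ and $|S|\ge n_0/2$. Let $E$ be the union of these cubes, and $H(x)$ the number of them containing $x$. Then $\int H\ge1/2$.

For $S\ne S'$ the difference $\gamma_S-\gamma_{S'}$ has density at most $C$, so $\mathbb E\int H^2\le1+C4^{n_0}\delta^{2p}\le C$. By the Markov and Cauchy–Schwarz inequalities, $\mathrm{vol}(E)\ge n^{-2}/4$ with probability $1-O(n^{-2})$.

Arrange the remaining weights in three batches of $k$ pairs, and use exactly one member of each pair. Up to a common translation, a pair with difference $X$ lets us replace the covered set $E$ by $E\cup(E+X)$. All the resulting sums have at least $n/2$ terms. The density of $X$ is continuous and positive at zero, hence bounded below on some cube $[-\theta,\theta]^p$. By independent thinning we retain each pair with a fixed positive probability, in such a way that the retained differences are uniform on that cube.

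*First batch.* Since $E$ has diameter $O(n)$, it covers a fraction $f\ge n^{-C}$ of some cube $Q$ of side $\theta$. Keep only covered points in $Q$. Each retained difference increases $f$ by $2^{-p}f(1-f)$ in conditional expectation, and by at most $\min(f,1-f)\le2f(1-f)$.

With conditional probability at least $2^{-p-2}$, the increase is therefore at least $2^{-p-1}f(1-f)$. This multiplies $f/(1-f)$ by at least $1+2^{-p-1}$. Except with probability $e^{-ck}$, the uncovered part $U_0$ of $Q$ ends with volume at most $e^{-ck}$.

*Second batch.* Put $s=\lceil\log_2n\rceil$ and $\theta'=\theta/(4s)$. Except with probability $\exp(-ck/s^p)$, at least $s$ retained differences lie in $[-\theta',\theta']^p$, and they are uniform there. Let $U_l$ be the set left uncovered after $l$ of them, inside the concentric cube of side $\theta-2l\theta'$.

If $x\in U_{l+1}$, then both $x$ and $x-X$ lie in $U_l$. The conditional mean of $\mathrm{vol}(U_{l+1})$ is thus at most $\mathrm{vol}(U_l)^2/(2\theta')^p$. With probability $1-O(n^{-2})$, we have $\mathrm{vol}(U_{l+1})\le n^4\mathrm{vol}(U_l)^2$ at every step. Then

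$$\mathrm{vol}(U_s)\le\big(n^4\,\mathrm{vol}(U_0)\big)^{2^s}\le2^{-n}<\delta^p .$$

So $U_s$ contains no cube of side $\delta$, and the sums are $2\sqrt p\,\delta$-dense in a cube of side $\theta/2$.

*Third batch.* Fix a finite $\theta/8$-net of the ball of radius $L+1$ about the origin. A sum of a sufficiently large fixed number of retained differences falls within $\theta/8$ of any given net point with probability at least $c$. Using disjoint groups, all net points are reached except with probability $Ce^{-ck}$. The corresponding translates of the last cube cover a ball of radius $L+1$. Take for $\gamma_{S_0}$ one of our sums near its centre. ∎

At a slightly finer scale the sums are sparse.

**Proposition 2** *Let $k=\lceil\sqrt n\rceil$ and $\rho=2^{-(n+2k)/p}$. With probability tending to one, the $2^n$ subset sums are at mutual distance at least $8^{-n}$, and each has at most $2^k$ of them within distance $\rho$.*

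**Proof.** The first claim fails with probability at most $C4^n8^{-np}$.

An affine space of dimension $k-1$ contains at most $2^{k-1}$ points of $\{0,1\}^n$. If the second claim fails, there are therefore sets $S,S_1,\dots,S_k$ with $|\gamma_{S_l}-\gamma_S|\le\rho$ for all $l$ and with the vectors $\mathbf 1_{S_l}-\mathbf 1_S$ linearly independent. These integer vectors have a $k\times k$ minor of absolute value at least one. Conditionally on the weights outside that minor, the $k$ differences have joint density at most $C^k$. A union bound gives probability at most $2^{n(k+1)}(C\rho^p)^k\le C^k2^{-n}$. ∎

We now say which weights are typical. Put $\ell=\sqrt p\,\gamma_+$, $L=(p+1)\ell+4$, and $I_i=\{l\in[n]:l>\sqrt n,\ l\ne i\}$. Let $\mathcal G_n$ be the set of $\gamma\in\mathcal B^n$ such that:

* among the first $\lfloor\sqrt n\rfloor$ readers there are disjoint sets $V_0,V_1,V_2$ of size $p$ whose $p\times p$ weight matrices have inverses of norm at most $C$;
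* for every $i$, the readers in $I_i$ satisfy the conclusion of Proposition 1.

For large enough $C$, each block of $p$ readers is well conditioned with positive probability. Together with a union bound over $i$, this gives $\mathbb P(\gamma\in\mathcal G_n)\to1$.

## 3 Identification and estimation of $\gamma_i$

### 3.1 Stability

We use an oversampling inequality for analytic functions. It does not amplify the error at the sample points.

**Lemma 3** *Let $c_*=e^{-4}/4$ and $\delta\le c_*$. Let $g$ be holomorphic, with $|g|\le M$, on the complex ball of radius $3$ about $x\in\mathbb R^p$. Suppose that every real point within distance $1$ of $x$ is within $\delta$ of a real point where $|g|\le\epsilon$. Then $|g(x)|\le2\epsilon+Me^{-c_*/\delta}$.*

**Proof.** Take $x=0$, $M=1$ and $N=c_*/\delta$. Let $G(z)=g(z)\exp(-N\sum_lz_l^2)$, and let $\mu$ be the maximum of $|G|$ on the real ball of radius $2$. If $\mu\le e^{-N}$ we are done.

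Otherwise the maximum is attained at some $y$ with $|y|<1$. Choose a real unit vector $v$ and $0\le t_0\le\delta$ with $|g(y+t_0v)|\le\epsilon$. The function $\phi(t)=G(y+tv)$ is bounded by $\mu$ on $[-1,1]$, and by $e^N\le e^{2N}\mu$ on the unit disc.

In either half-disc, the semicircle has harmonic measure at most $2|t|$ seen from $t$. The two-constants theorem gives $|\phi(t)|\le e^4\mu$ for $|t|\le1/N$. By the Schwarz lemma, $|\phi(t_0)-\phi(0)|\le2e^4\mu N\delta=\mu/2$. Hence $|g(0)|\le\mu\le2\epsilon$. ∎

**Theorem 4** *Let $\gamma\in\mathcal G_n$. Let $\tilde\gamma\in\mathcal B^n$ and the Lévy measure $\tilde\lambda$ be arbitrary, and define $\varepsilon$ by (4).*

*(a) If $\lambda\in\mathcal L(c_0)$, there is a matrix $A$ with $\|A\|,\|A^{-1}\|\le C$ such that*

$$\max_i|\tilde\gamma_i-A\gamma_i|+d(\gamma,\tilde\gamma)\le n^C\varepsilon+\exp\big(-2^{n/p-C\sqrt n}\big). \tag{5}$$

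*(b) If $p=1$, the same holds for every nonzero Lévy measure $\lambda$, with $e^{Cn}$ in place of $n^C$ and with constants depending on $\lambda$.*

**Proof.** It suffices to bound the first term of (5). Indeed, $\gamma A^\top$ has smallest singular value at least $c$, so $d(\gamma,\tilde\gamma)\le C\sqrt n\max_i|\tilde\gamma_i-A\gamma_i|$.

For (a), put $\kappa=m(n)$. By (2), $\kappa\ge n^{-C}$, and $m(bn)\asymp\kappa$ for each fixed $b>0$. If $\varepsilon>\kappa/n^2$, the claim holds with $A$ the identity. So assume $\varepsilon\le\kappa/n^2$, and define $A$ by $A\gamma_l=\tilde\gamma_l$ for $l\in V_0$.

Fix $i\notin V_0$, and choose $V\in\{V_1,V_2\}$ not containing $i$. Let $S_0\subseteq I_i$ be given by Proposition 1, so that $|S_0|\ge n/3$. Write $x_0=\gamma_{S_0}$ and $y_0=\tilde\gamma_{S_0}$.

*Step 1: derivative bounds.* Let $b=\gamma_-/6$, and let $\mathcal D$ be the set of complex vectors whose coordinates all have real part at least $bn$. It contains the balls of radius $bn$ about $x_0$ and $y_0$. We claim that

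$$\|\nabla^j\psi\|+\|\nabla^j\tilde\psi\|\le C\kappa n^{1-j}\quad\text{on }\mathcal D,\qquad j=1,2,3. \tag{6}$$

Differentiating (1) bounds the left side by $Cn^{1-j}\big(m(bn/2)+\tilde m(bn/2)\big)$. To bound $\tilde m$, take $S$ of size $\lfloor bn/(4\ell)\rfloor$ and $l\notin S$. Since $ue^{-u}\le1-e^{-u}\le u$,

$$\gamma_-\tilde m(bn/2)\le\tilde\psi(\tilde\gamma_S+\tilde\gamma_l)-\tilde\psi(\tilde\gamma_S)\le\psi(\gamma_S+\gamma_l)-\psi(\gamma_S)+2\varepsilon\le\ell\, m(\gamma_-|S|)+2\varepsilon\le C\kappa .$$

This proves (6).

*Step 2: common coordinates.* Define maps into $\mathbb C^p$ by

$$\Psi(x)=\frac n\kappa\big(\psi(x+\gamma_l)-\psi(x)\big)_{l\in V},\qquad\tilde\Psi(y)=\frac n\kappa\big(\tilde\psi(y+\tilde\gamma_l)-\tilde\psi(y)\big)_{l\in V}.$$

By (6), their first derivatives are $O(1)$ and their second derivatives are $O(1/n)$ on $\mathcal D$. Moreover,

$$|\Psi(\gamma_S)-\tilde\Psi(\tilde\gamma_S)|\le\varepsilon':=2\sqrt p\,n\varepsilon/\kappa\le C/n\qquad\text{if }S\cap V=\emptyset. \tag{7}$$

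Let $J=\nabla\Psi(x_0)$ and $\tilde J=\nabla\tilde\Psi(y_0)$. The rows of $J$ are $(n/\kappa)\gamma_l^\top\nabla^2\psi(x_0)+O(1/n)$ for $l\in V$. Condition (2) with $t=|x_0|/4$ shows that the eigenvalues of $-\nabla^2\psi(x_0)$ are at least $c\kappa/n$. Hence $\|J^{-1}\|\le C$.

For $l\notin V$, apply (7) to $S_0$ and to $S_0\triangle\{l\}$. Taylor's formula gives

$$\tilde J\tilde\gamma_l=J\gamma_l+O(1/n). \tag{8}$$

Taking $l\in V_0$ yields $\tilde JA=J+O(1/n)$. Both $\tilde J$ and $A$ are bounded, so both have bounded inverses. Summing (8) with signs over $S\triangle S_0$ then gives

$$|\tilde\gamma_S-y_0|\le C(1+|\gamma_S-x_0|)\qquad\text{if }S\cap V=\emptyset. \tag{9}$$

*Step 3: an analytic change of variables.* On a complex ball of radius $cn$ about $y_0$, we have $\|\tilde J^{-1}\nabla\tilde\Psi-\mathrm{Id}\|\le1/2$. There $\tilde\Psi$ is injective and has a holomorphic $C$-Lipschitz inverse. Its image contains a ball about $\tilde\Psi(y_0)$ with radius of order $n$.

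Consequently $h=\tilde\Psi^{-1}\circ\Psi$ is holomorphic on the complex ball of radius $2L$ about $x_0$, and $|h-y_0|\le C$ there. By (7) and (9),

$$|h(\gamma_S)-\tilde\gamma_S|\le C\varepsilon'\qquad\text{if }S\cap V=\emptyset\text{ and }|\gamma_S-x_0|<2L. \tag{10}$$

For $l\in V_0\cup\{i\}$, consider $g_l(x)=h(x+\gamma_l)-h(x)-\tilde\gamma_l$. It is holomorphic and bounded by $C$ on the ball of radius $L$ about $x_0$. By (10), it is $O(\varepsilon')$ at every $\gamma_S$ in that ball with $S\subseteq I_i$. Proposition 1 and Lemma 3, applied to each coordinate, give

$$|g_l(x)|\le\Delta:=C\varepsilon'+\exp\big(-2^{n/p-C\sqrt n}\big)\qquad\text{for real }x\text{ with }|x-x_0|\le(p+1)\ell. \tag{11}$$

*Step 4: averaging.* For real $x$ with $|x-x_0|\le\ell$, put

$$\bar h(x)=\int_{[0,1]^{V_0}}h\Big(x+\sum_{l\in V_0}t_l\gamma_l\Big)\,dt .$$

For $l\in V_0$, the vector $\nabla\bar h(x)\gamma_l$ is the integral of the derivative of the integrand in $t_l$. Integrating first over $t_l$ and using (11), it equals $\tilde\gamma_l+O(\Delta)$. Thus $\nabla\bar h=A+O(\Delta)$, and

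$$\bar h(x_0+\gamma_i)-\bar h(x_0)=A\gamma_i+O(\Delta).$$

By (11) with $l=i$, the left side is also $\tilde\gamma_i+O(\Delta)$. Since $A$ does not depend on $i$, this proves (a).

*Part (b).* Keep $A,S_0,x_0,y_0$ as above; only the construction of $h$ changes. Since $\psi'(t)\ge e^{-Ct}$ for $t\ge1$, we may assume $\varepsilon\le\psi'(2n\gamma_+)/n$. Adding one reader to $S_0$ and using concavity gives $\tilde\psi'(y_0)\ge e^{-Cn}$. Also $\tilde\psi'(\gamma_+)\le\tilde\psi(\tilde\gamma_1)/\gamma_-\le C$.

The function $\log\tilde\psi'$ is convex and decreasing, and $y_0\asymp n$. These bounds therefore give $|\tilde\psi''|\le C\tilde\psi'$ on $[y_0/2,\infty)$. Likewise $|\psi''|\le C\psi'$ on $[x_0/2,\infty)$. Comparing the one-reader increments again, $\tilde\psi'(y_0)\asymp\psi'(x_0)$.

It follows that, within any fixed distance of $x_0$ and $y_0$ respectively, $\psi'$ and $\tilde\psi'$ have order $\psi'(x_0)$ at real points. The second derivatives are $O(\psi'(x_0))$ at complex points, because $|\psi''(z)|\le|\psi''(\operatorname{Re}z)|$ and likewise for $\tilde\psi$.

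Adding or removing a bounded number of readers from $S_0$ gives subset sums beyond $x_0\pm(2L+1)$. By monotonicity, $h=\tilde\psi^{-1}\circ\psi$ is then defined on $[x_0-2L,x_0+2L]$. Its values lie within $C$ of $y_0$, as do the $\tilde\gamma_S$ with $\gamma_S$ in this interval. By the derivative bounds, $h$ extends holomorphically to a neighbourhood of fixed width, with $|h-y_0|\le C$, and (10) holds with $\varepsilon'=\varepsilon/\psi'(x_0)$. A rescaled Lemma 3 gives (11), and Step 4 is unchanged. ∎

### 3.2 Indistinguishable weights

When the subset sums are distinct, the functions $e^{-\langle\gamma_S,w\rangle}$ are linearly independent, so a failure of identification is to be expected from [12]. The next result measures it, and shows that the exponent $n/p$ in Theorem 4 is exact.

**Theorem 5** *Suppose that $\lambda$ dominates a positive multiple of Lebesgue measure on a compact cube $W\subset(0,\infty)^p$, and that $\gamma$ satisfies the conclusion of Proposition 2. There is a constant $C$, depending also on $\lambda$, with the following property. Whenever*

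$$\max_i|\tilde\gamma_i-\gamma_i|\le\exp\big(-2^{n/p+C\sqrt n}\big), \tag{12}$$

*some $\tilde\lambda$ with $\lambda/2\le\tilde\lambda\le3\lambda/2$ makes $(\tilde\gamma,\tilde\lambda)$ and $(\gamma,\lambda)$ generate the same law for every $\alpha$. It agrees with $\lambda$ outside $W$ and gives $W$ the same mass.*

**Proof.** Write $x_S=\tilde\gamma_S$, including $x_\emptyset=0$, and put $\rho_1=\rho/2$. These points are $8^{-n}/2$-separated and have diameter at most $D=Cn$. Each has at most $2^k$ of them within distance $\rho_1$. With $T_N$ the Chebyshev polynomial, let

$$P_S(x)=\frac{T_N\big(1+(\rho_1^2-|x-x_S|^2)/D^2\big)}{T_N\big(1+\rho_1^2/D^2\big)}\prod_{S'\ne S:\ |x_{S'}-x_S|\le\rho_1}\frac{|x-x_{S'}|^2}{|x_S-x_{S'}|^2}.$$

This polynomial equals one at $x_S$ and zero at the other points within distance $\rho_1$. At the remaining points, the Chebyshev numerator is at most one in absolute value and the product is at most $\exp(Cn2^k)$. The Chebyshev denominator is at least $\frac12\exp(N\rho_1/(2D))$. Choosing

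$$N=\lceil Cn2^kD/\rho_1\rceil=2^{n/p+O(\sqrt n)}$$

gives $|P_S(x_{S'})|\le2^{-n-1}$ for all $S'\ne S$. The matrix of these values thus has an inverse of $\ell^\infty$ operator norm at most two.

Each $P_S$ has degree at most $4N$, and the absolute values of its coefficients sum to at most $e^{CnN}$. Hence any values in $[-1,1]$ at the points $x_S$ are interpolated by a polynomial obeying bounds of the same form.

Next, convolve $4N+2$ uniform densities on intervals with length of order $1/N$, and take a product over coordinates. This gives a $C^{4N}$ probability density $\beta$ supported in $W$. Its derivatives of order at most $4N$ are bounded by $(CN)^{4N+p}\le e^{CnN}$. Its Laplace transform satisfies $\hat\beta(x_S)\ge e^{-Cn}$.

Choose the interpolating polynomial $P$ so that

$$P(x_S)\hat\beta(x_S)=\psi(\tilde\gamma_S)-\psi(\gamma_S)\qquad\text{for all }S,$$

and let $q=P(\partial)\beta$. Integration by parts shows that $q$ has Laplace transform $P\hat\beta$. The case $S=\emptyset$ gives $\int q=0$. Therefore $\tilde\lambda=\lambda+q\,dw$ satisfies $\tilde\psi(\tilde\gamma_S)=\psi(\gamma_S)$ for all $S$.

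Finally, $\nabla\psi$ is bounded on $[\gamma_-/2,\infty)^p$, so $\|q\|_\infty\le e^{CnN}\max_i|\tilde\gamma_i-\gamma_i|$. For a large enough constant in (12), this gives $|q|\,dw\le\lambda/2$. ∎

**Corollary 6** *Let $\lambda$ be as in Theorem 5, and suppose that $p=1$ or $\lambda\in\mathcal L(c_0)$. Let $r_n$ be the supremum of $d(\gamma,\tilde\gamma)$ over all $\tilde\gamma\in\mathcal B^n$ that, with some Lévy measure, generate the same law as $(\gamma,\lambda)$. With probability tending to one,*

$$\log_2\log(1/r_n)=n/p+O(\sqrt n).$$

**Proof.** Theorem 4 with $\varepsilon=0$ bounds $r_n$ from above. For the converse, let $\gamma^\xi$ be obtained by adding $\xi>0$ to the first coordinate of $\gamma_n$. As $\xi\to0$, the laws of $\gamma^\xi$ and $\gamma$ approach each other in total variation, uniformly in $n$. In particular, $\gamma^\xi\in\mathcal B^n$ with probability tending to one.

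On $\mathcal G_n$, the well-conditioned block $V_0$ keeps the $n$th basis vector at distance at least $c$ from the column space of $\gamma$. The first column of $\gamma^\xi$ has norm $O(\sqrt n)$, so

$$d(\gamma,\gamma^\xi)\ge c\,\xi/\sqrt n. \tag{13}$$

Take $\xi$ equal to the right side of (12) and apply Theorem 5. ∎

### 3.3 The minimax rate

Let

$$R(n,\alpha)=\inf_{\hat\gamma}\ \sup_{\gamma\in\mathcal G_n,\ \lambda\in\mathcal L(c_0)}\mathbb E_{\gamma,\lambda}\,d(\hat\gamma,\gamma).$$

Consider the minimum distance estimator $(\hat\gamma,\hat\lambda)$. It minimizes $\max_S|K_S/\alpha-\tilde\psi(\tilde\gamma_S)|$, to within $\alpha^{-1/2}$, over $\tilde\gamma\in\mathcal B^n$ and all Lévy measures.

**Theorem 7** *If $c_0$ is small enough, then for all sufficiently large $n$ and all $\alpha\ge1$,*

$$n^{-C}\alpha^{-1/2}+\exp\big(-2^{n/p+C\sqrt n}\big)\le R(n,\alpha)\le n^{C}\alpha^{-1/2}+\exp\big(-2^{n/p-C\sqrt n}\big).$$

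*The minimum distance estimator attains the upper bound. The lower bound remains valid if $\mathcal G_n$ is replaced by any sets of probability tending to one.*

**Proof.** The $2^n$ Poisson means in (3) are at most $Cn\alpha$. Bernstein's inequality and a union bound give

$$\mathbb E\max_S|K_S/\alpha-\psi(\gamma_S)|\le Cn\alpha^{-1/2}.$$

The discrepancy (4) between the estimator and the truth thus has mean at most $Cn\alpha^{-1/2}$. Theorem 4(a) gives the upper bound.

For the lower bound, take $c_0$ so small that $\mathcal L(3c_0)$ contains a measure $\lambda$ as in Theorem 5. Whenever $\xi\to0$, both $\gamma$ and $\gamma^\xi$ belong to the given sets with probability tending to one. We can therefore fix such a pair satisfying (13) and the conclusion of Proposition 2.

First let $\xi$ be the right side of (12). Theorem 5 supplies $\tilde\lambda\in\mathcal L(c_0)$ for which the two laws coincide. Then $R\ge d(\gamma,\gamma^\xi)/2$, which gives the second term.

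Next let $\xi=\alpha^{-1/2}/n$ and keep $\lambda$ fixed. Even with all popularities revealed, the Kullback–Leibler divergence of the perturbed law from the original is at most

$$\alpha\int\frac{\xi^2|w|^2}{e^{\langle\gamma_n,w\rangle}-1}\,\lambda(dw)\le C/n^2,$$

by the chi-square bound for Bernoulli laws. Le Cam's two-point inequality and (13) give the first term. ∎

In particular, let $\alpha\to\infty$ and put $n_*=p\log_2\log\alpha$. With $n_*+C\sqrt{n_*}$ readers, the error is at most $\alpha^{-1/2}(\log\log\alpha)^{O(1)}$. With $n_*-C\sqrt{n_*}$ readers, it is at least $\alpha^{-o(1)}$, so no polynomial rate is possible.

## 4 Prediction of network growth

Take $p=1$, and fix $0<\sigma<1$ and $\tau\ge0$. Let $\mathcal P$ consist of the measures with density between $\frac12$ and $\frac32$ times $w^{-1-\sigma}e^{-\tau w}$. It is contained in some $\mathcal L(c_0)$, and $\psi(x)\asymp x^\sigma$ for $x\ge1$ throughout the class.

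Put $\Gamma=\sum_i\gamma_i$. If the total reader weight grows by a factor $r\ge1$, the expected number of books becomes $\alpha\psi(r\Gamma)$. Call a sequence $r=r_\alpha$ *predictable* if $\psi(r\Gamma)$ can be estimated with relative error tending to zero in probability, uniformly over $\mathcal P$.

Logarithmic horizons are known for species sampling [16], and Polyanskiy and Wu [17] study that problem by complex analysis. Our question is how few readers can attain such a horizon. The Blaschke product below follows Newman's construction for Müntz polynomials [14].

**Theorem 8** *Let $\alpha\to\infty$ and $n\to\infty$, with $n\le\log\alpha$.*

*(a) Suppose that the weights are unknown and drawn as in Section 2.2, and that $n\ge(1+\eta)\log_2\log\alpha$ for a fixed $\eta>0$. Then every $r=o(\log\alpha)$ is predictable.*

*(b) For any weights in $\mathcal B$, even known ones, with $M$ distinct subset sums, every predictable $r$ is $o(\min(M,\log\alpha))$. For equal weights it is therefore $o(n)$.*

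**Proof.** Constants may now depend on $\sigma,\tau,\eta$.

(a) Restrict the minimum distance estimator to measures in $\mathcal P$, and let $\hat\psi$ be its Laplace exponent. With probability tending to one, its discrepancy (4) is at most $\alpha^{-1/3}$, and Theorem 4 gives $\max_i|\hat\gamma_i-A\gamma_i|\le\alpha^{-1/4}$. The function

$$F(z)=z^{-\sigma}\big(\psi(z)-\hat\psi(Az)\big)$$

is holomorphic and bounded by $C$ on the right half-plane, since $|1-e^{-zw}|\le\min(2,|z|w)$ there. It is $O(n\alpha^{-1/4})$ at every nonzero subset sum.

Apply Proposition 1 to the first $\lceil n/(1+\eta/2)\rceil$ readers, with radius $\gamma_+$. Translate the resulting interval by the successive partial sums of the other weights. The subset sums are then $o(1/\log\alpha)$-dense in an interval with length of order $n$. Lemma 3 gives $|F|\le\alpha^{-1/5}$ on an interval $I\subset[cn,\Gamma]$ of length at least $cn$.

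Let $u(z)$ be the average over $t\in I$ of the Green function $\log|(z+t)/(z-t)|$. It is harmonic off $I$, vanishes on the imaginary axis and is at most $C$. Also $u(r\Gamma)\ge c/r$. The maximum principle gives

$$|F(r\Gamma)|\le C\alpha^{-c/r}\to0.$$

Since $\hat\Gamma=\sum_i\hat\gamma_i$ satisfies $\hat\Gamma/(A\Gamma)\to1$, concavity of $\hat\psi$ yields $\hat\psi(r\hat\Gamma)/\psi(r\Gamma)\to1$.

(b) Suppose that $r\ge c\min(M,\log\alpha)$ along a subsequence. Then $r\to\infty$, because $M\ge n+1$. Put $T=r\Gamma$, and choose a list $(s_l)$ as follows.

* If $M\le\log\alpha$, list the distinct subset sums, including zero.
* Otherwise list zero, together with $\lceil3\log\alpha\rceil$ copies of each point $2^{-j}\Gamma\ge\gamma_-/2$, $j\ge0$.

In both cases the numbers $a_l=(s_l+\tau)/T$ satisfy $\sum_la_l\le C$ and $\max_la_l\to0$. On the right half-plane define

$$f(\zeta)=\frac{e^{-1/\sqrt\zeta}}{(1+\zeta)^2}\prod_l\frac{\zeta-a_l}{\zeta+a_l},\qquad f(0)=0 .$$

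At $\zeta=iy$ the product has modulus one. Its logarithmic derivative is $O(y^{-2})$, and the derivative of that is $O(|y|^{-3})$. The exponential has modulus $e^{-1/\sqrt{2|y|}}$. Hence $f$ and $f''$ have $L^1$ norms at most $C$ on the imaginary axis.

Since $|f(\zeta)|\le|1+\zeta|^{-2}$, the Paley–Wiener theorem and Fourier inversion show that $f$ is the Laplace transform of a real function $\chi$ on $\mathbb R_+$, with

$$|\chi(t)|\le C\min(1,t^{-2})\le Ct^{-1-\sigma}.$$

For a small constant $c_1$, adding $c_1T^{1+\sigma}\chi(Tw)e^{-\tau w}$ to the density $w^{-1-\sigma}e^{-\tau w}$ thus gives a member of $\mathcal P$. As $f(\tau/T)=0$, this changes $\psi(x)$ by

$$-c_1T^\sigma f\big((x+\tau)/T\big).$$

At $x=T$ the change has order $T^\sigma$, a fixed fraction of $\psi(T)$.

In the first case, the change vanishes at every subset sum, so the two laws coincide. In the second case, each $x\in[\gamma_-,\Gamma]$ has a listed point in $[x/2,x]$, and each copy of that point contributes a factor at most $1/3$. Also $T^\sigma e^{-\sqrt{T/(\Gamma+\tau)}}\le Cn$. The change at every subset sum is therefore at most $Cn\alpha^{-3}$.

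The means of the counts $Y_S$ then change in total by at most $Cn4^n\alpha^{-2}$. This tends to zero because $n\le\log\alpha$, and it bounds the total variation distance between the two laws. In neither case is $r$ predictable. ∎

## 5 Discussion

**Connection to the IBP.** Equal weights give models of IBP type [4]. The law of the graph then depends on only $n$ values of $\psi$, and Theorem 8(b) limits prediction however many books are observed. Random weights give $2^n-1$ values at unknown locations. In the setting of Theorem 8(a), they attain the optimal horizon even though the locations have to be learned.

**Posterior concentration.** Consider any prior that draws the weights as in Section 2.2 and puts $\lambda$ in $\mathcal L(c_0)$. When the graph is generated from this prior, a posterior draw of the weights has the same joint law with the graph as the true weights. Both are therefore close to the minimum distance estimator. So the posterior concentrates at the upper rate of Theorem 7, in probability under the joint law. This statement averages over the prior.

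**Limitations.** The results are asymptotic, with $p$ fixed and constants not optimized. Truncated gamma priors on the weights are covered, but the untruncated gamma and GGP priors of [4] are not. We claim neither an efficient algorithm nor asymptotic normality for the estimator. The proofs rely on the additivity in (3) and do not apply to general links.
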